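# The Price of Choice Mobility in Evolutionary Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—Finite-strategy approximations of an evolutionary game are *choice-mobile* if, from all initial states, they converge in $\ell_1$ at a rate independent of the number $n$ of strategies. We quantify how far the Brown–von Neumann–Nash (BNN) and Smith dynamics must fall short of this property on $d$-dimensional grids. Every Lipschitz game needs worst-case time $\Omega(\log n)$ to forget its initial state, so mobility fails whenever the approximations have boundedly many equilibria. For each $\beta<1+\frac1{d(d+1)}$, every Lipschitz potential game needs time $\Omega(n^\beta)$ at a sufficiently small fixed accuracy. This threshold, which is $3/2$ on an interval, is sharp. Finally, we construct uniformly Lipschitz games, one for each member of a sequence of grids in $[0,1]$, in which the BNN dynamics reach any fixed accuracy in time $O(\log^{13}n)$.

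## I. Introduction

Evolutionary games with a continuum of strategies are differential equations on a space of probability measures [1]–[4]. To simulate one, the strategy set is replaced by $n$ points. Anderson [5], extending Oechssler and Riedel [1], proved under Lipschitz assumptions that such approximations are accurate on bounded time intervals. The same paper shows that they have the correct long-time limit when they are *choice-mobile*, meaning that they converge in $\ell_1$ uniformly in $n$. Failure of this property is called *choice paralysis*. It is exhibited in [5] for switching rates that vanish as $n$ grows, and for an anticoordination game. This leaves open which games escape paralysis, and how severe it has to be.

We approach both questions by viewing the game as a controller and asking how fast the best controller can be. Lower bounds for related dynamics usually exhibit a hard instance. Examples are the dimension-dependent rates of Chizat [6] for gradient methods over measures, and the exponential bounds of Anagnostides et al. [7] for regularized learning in potential games. Our lower bounds instead apply to *every* game in a class. The closest ideas we know are static. Awasthi et al. [8] and Balcan and Braverman [9] show that a bimatrix game has an approximate equilibrium of small support if all its approximate equilibria are close in $\ell_1$. From that work we borrow the idea of separating the heavy and light atoms of an equilibrium and perturbing the light ones.

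### A. Contributions

Our bounds concern the $\ell_1$-norm and worst-case initial states, as in the definition of choice mobility for models in [5, Remark 5].

1. We prove a logarithmic lower bound for all Lipschitz revision protocols under which switching stops at some state. Consequently, increasingly fine BNN and Smith approximations of a Lipschitz game are never choice-mobile if they have boundedly many equilibria.
2. For these two dynamics on $d$-dimensional grids, we prove that the optimal exponent of $n$ in the convergence time of Lipschitz potential games is $1+\frac1{d(d+1)}$, in the limit of small accuracy.
3. We construct $n$-dependent, uniformly Lipschitz games on $[0,1]$ in which the BNN dynamics need only polylogarithmic time. Thus the first bound is optimal up to the power of the logarithm, and the second requires the potential.

All proofs appear in the appendix.

## II. Evolutionary Games and Their Approximations

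Let $(S,d_S)$ be an infinite compact metric space of diameter at most $1$, and let $\mathcal P(S)$ be its set of Borel probability measures. Write $\langle g,\mu\rangle=\int g\,d\mu$ and $a^+=\max\{a,0\}$. The bounded-Lipschitz distance $d_{\rm BL}(\mu,\nu)$ is the supremum of $\langle g,\mu-\nu\rangle$ over $1$-Lipschitz $g$ with $\|g\|_\infty\le1$. Since a constant may be subtracted from $g$, every Lipschitz $g$ satisfies
$$|\langle g,\mu-\nu\rangle|\le \operatorname{Lip}(g)\,d_{\rm BL}(\mu,\nu).\tag{1}$$

A *game* $F\colon\mathcal P(S)\to C(S)$ is *$L$-Lipschitz* if
$$|F(\mu)(s)-F(\nu)(s')|\le L\big(d_S(s,s')+d_{\rm BL}(\mu,\nu)\big).$$
These are the games of [5, Proposition 1]. The game has *potential* $\Phi$ if
$$\Phi(\nu)-\Phi(\mu)=\int_0^1\langle F(\mu+t(\nu-\mu)),\nu-\mu\rangle\,dt$$
for all $\mu,\nu$. It is *monotone* if $\langle F(\mu)-F(\nu),\mu-\nu\rangle\le0$ for all $\mu,\nu$. We use McShane's theorem [10]: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

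Let $n$ range over an infinite set of integers $n\ge2$. An approximation consists of a set $S_n=\{s_1,\dots,s_n\}\subset S$ and a reference probability measure $\lambda_n$ on $S_n$ with weights $\pi_j>0$. The sets $S_n$ need not be nested. We identify points of the simplex $\Delta^{n-1}$ with measures on $S_n$ and put $F_i(x)=F(x)(s_i)$. A *revision protocol* specifies the rate $\varphi_{ij}(x)\ge0$ of switching from $s_i$ to $s_j$, and the state obeys
$$\dot x_j=\pi_j\sum_i x_i\varphi_{ij}(x)-x_j\sum_i\pi_i\varphi_{ji}(x).\tag{2}$$
The *total switching rate* is $r(x)=\sum_{i,j}x_i\pi_j\varphi_{ij}(x)$. The mass of any set changes at speed at most $r$, and $\|\dot x\|_1\le2r$.

Throughout, we impose the following consequence of [5, Assumption 1].

**Assumption 1.** There is $L>0$ such that, for all indices and states,
$$|\varphi_{ij}(x)-\varphi_{i'j}(x')|\le L\big(d_S(s_i,s_{i'})+d_{\rm BL}(x,x')\big).$$

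**Example 1.** The BNN protocol is $\varphi_{ij}=(F_j-\langle F,x\rangle)^+$, and the Smith protocol is $\varphi_{ij}=(F_j-F_i)^+$. For $1$-Lipschitz games, both satisfy Assumption 1 with $L=3$. Both also satisfy the standard identity (see [11])
$$\langle F(x),\dot x\rangle=\sum_{i,j}x_i\pi_j\varphi_{ij}(x)^2.\tag{3}$$
Their rest points are therefore the zeros of $r$. These are the Nash equilibria of the game restricted to $S_n$, of which there is at least one.

## III. Decision Times

### A. Formulation

**Definition 1** ([5, Definition 1 and Remark 5]). The models (2) are *choice-mobile* if, for every choice of initial states, the solutions $x_n$ have limits $\bar x_n$ and
$$\lim_{t\to\infty}\sup_n\|x_n(t)-\bar x_n\|_1=0.$$

We say that the models are *choice-mobile after speed-up by $a_n>0$* if this holds with $x_n(a_nt)$ in place of $x_n(t)$. For the protocols of Example 1, a speed-up by $a_n$ is the same as multiplying all payoffs by $a_n$. It is thus the feedback gain needed to restore mobility.

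**Definition 2.** The *decision time* of (2) is
$$\tau_n(\epsilon)=\inf\{T\ge0:\ \|x(t)-x'(t)\|_1\le\epsilon\text{ for all }t\ge T\text{ and all solutions }x,x'\}.$$

Decision times determine the necessary speed-up, even if the game varies with $n$. Below, $O(\cdot)$ refers to $n\to\infty$ with $\epsilon$ fixed.

**Proposition 1.** *Suppose the number of rest points of (2) is bounded in $n$. If the models are choice-mobile after speed-up by $a_n$, then $\tau_n(\epsilon)=O(a_n)$ for every $\epsilon>0$. The converse holds if all solutions converge.*

### B. General Lipschitz Games

Let $h_n=\max_i\min_{j\ne i}d_S(s_i,s_j)$.

**Theorem 1.** *If Assumption 1 holds and $r(\bar x)=0$ for some state $\bar x$, then*
$$\tau_n(1/2)\ge\frac1{4L}\log\frac1{2h_n}.$$

This dependence resembles Hick's empirical law that reaction time is logarithmic in the number of alternatives [12].

**Corollary 1.** *Consider the BNN or Smith dynamics of a Lipschitz game. Suppose $h_n\to0$, as happens when $S$ has no isolated points and $\lambda_n$ converges weakly to a measure of full support. If the restricted games have boundedly many Nash equilibria, then the models are not choice-mobile.*

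*Remark 1.* The choice-mobile protocol $\varphi\equiv1$ shows that switching must stop somewhere for Theorem 1 to hold. The game $F\equiv0$ shows that Corollary 1 needs a condition on the equilibria. We omit the replicator dynamics because every vertex is a rest point, so their decision time is infinite for $\epsilon<2$.

*Remark 2.* Particular collections of trajectories can still be choice-mobile, and [5, Theorem 2] applies to them. Corollary 1 says that this hypothesis cannot hold for all initial states. The proof of that theorem uses $\ell_1$ only to bound $d_{\rm BL}$, and we do not rule out mobility measured in $d_{\rm BL}$.

For monotone games, the Lyapunov function of [13] gives a stronger bound.

**Proposition 2.** *The BNN dynamics of every $1$-Lipschitz monotone game satisfy $\tau_n(1/2)\ge1/(12h_n)$.*

### C. Potential Games

**Definition 3.** Let $d\in\mathbb N$. The approximations are *$d$-dimensional grids* if each $\lambda_n$ is uniform and there is $A\ge1$, independent of $n$, such that:

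1. distinct points of $S_n$ are at least $A^{-1}n^{-1/d}$ apart, and $h_n\le An^{-1/d}$;
2. for each integer $1\le m\le n$, the set $S_n$ can be partitioned into at most $m$ cells of diameter at most $Am^{-1/d}$, and it contains $m$ points at mutual distances at least $A^{-1}m^{-1/d}$.

The *regular grids* $\{1/N,2/N,\dots,1\}^d$ in $[0,1]^d$, with the maximum metric, are an example. Put
$$\alpha=1+\frac1{d(d+1)}.$$

**Theorem 2.** *Consider the BNN or Smith dynamics on $d$-dimensional grids. For every $\beta<\alpha$ there are $\epsilon,c>0$ and $n_0$, depending only on $\beta,d,A$, such that every $1$-Lipschitz potential game satisfies*
$$\tau_n(\epsilon)\ge c\,n^\beta\qquad\text{for all }n\ge n_0.$$

The potential need not be concave or quadratic. The next result shows that $\alpha$ cannot be increased, even for one fixed game.

**Theorem 3.** *Consider the BNN or Smith dynamics.*

1. *On $d$-dimensional grids, for each $n$ there are a $1$-Lipschitz game with concave quadratic potential and a state $\bar x_n$ such that all solutions satisfy $\|x(t)-\bar x_n\|_1^2\le Cn^\alpha/t$. Here $C$ depends only on $d$ and $A$.*
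2. *There are a single $1$-Lipschitz game on $[0,1]^d$ with concave quadratic potential and a subsequence of the regular grids along which $\tau_n(\epsilon)=O(n^\alpha\log n)$ for every $\epsilon>0$.*

Proposition 1, Theorem 2 and the first part of Theorem 3 immediately give an exact threshold.

**Corollary 2.** *Consider the BNN or Smith dynamics on $d$-dimensional grids. Some sequence of $1$-Lipschitz potential games with boundedly many restricted equilibria is choice-mobile after speed-up by $n^\beta$ if and only if $\beta\ge\alpha$.*

The textbook finite-strategy dynamics [11] omit the weights $\pi_j=1/n$, which amounts to a speed-up by $n$. Since $\alpha>1$, even this normalization cannot make these games choice-mobile.

The intuition for $\alpha$ is as follows. Suppose the equilibrium is spread evenly over $m$ strategies. If its mass is moved to neighboring strategies, recovery takes time at least of order $n^{1+1/d}/m$, because the right strategies are rarely sampled and only slightly better. If its mass is reshuffled among the $m$ strategies, recovery takes time at least of order $nm^{1/d}$, because Lipschitz payoffs barely register the change. The two times balance at $m=n^{1/(d+1)}$. On an interval, our optimal game therefore uses about $\sqrt n$ strategies at equilibrium.

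## IV. Example

A game with polylogarithmic BNN decision times at every accuracy can be neither a potential game nor monotone, by Theorem 2 and Proposition 2. We now construct such games.

Let $k$ be large, and put $K=2k+3$, $n=K2^k$ and $\omega=K^{-2}$. For $b=1,\dots,K$, place $2^k$ equally spaced points in $[\frac{b-1}K,\frac bK-K^{-2}]$, including both endpoints. Call these $K$ sets *blocks*. Within a block, the spacing lies in $[\frac1{2n},\frac2n]$. The resulting sets $S_n$ are one-dimensional grids with $A=4$, and their uniform measures converge weakly to Lebesgue measure.

Call the first $k+1$ blocks *registers*, and denote their masses by $u_0,\dots,u_k$. Call the others *main blocks*, with masses $z_0,\dots,z_{k+1}$ and total mass $Z$. For $i$ in main block $a$, let $y_i=x_i-2^{-k}z_a$. Define
$$\sigma=\|y\|_1,\qquad u_{k+1}=2^{-k-1}\sigma,\qquad \chi(u)=\operatorname{dist}(24u/\omega,\,2\omega\mathbb Z).$$
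The triangle wave $\chi$ takes values in $[0,\omega]$. Its affine pieces have slope $\pm24/\omega$ and length $\omega^2/24$. For $0\le j\le k$, set
$$g_j=\min\{2u_{j+1},\tfrac1{2K}\}-u_j,\qquad e_j=\chi(u_j)-z_j,$$
and set $e_{k+1}=-z_{k+1}$. Define vectors $f(x)$ and $p(x)$ by
$$\begin{aligned}f_i&=g_j,&p_i&=Zf_i&&\text{on register }j,\\ f_i&=e_a-y_i/n,&p_i&=Zf_i-\langle f,x\rangle&&\text{on main block }a.\end{aligned}$$

**Theorem 4.** *There are absolute constants $C_0,C$ such that the following holds for all large $k$. The payoffs $p/(C_0K^4)$ extend to a $1$-Lipschitz game on $[0,1]$. Every solution of its BNN dynamics on $S_n$ converges to the uniform distribution $\bar x_n$ on the main blocks, and*
$$\|x(t)-\bar x_n\|_1\le5/K\qquad\text{for all }t\ge CK^{13}.$$
*In particular, $\tau_n(\epsilon)=O(\log^{13}n)$ for every $\epsilon>0$, and the models are choice-mobile after speed-up by $\log^{13}n$.*

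The construction works as follows. Under the BNN dynamics, any switching erodes the fine-scale error $\sigma$, but Lipschitz payoffs can detect this error only faintly. The registers double the faint signal repeatedly, much as a disturbance grows along a string-unstable platoon [14]. Their masses then set moving targets $\chi(u_j)$ for the main blocks. Switching toward a target dilutes the registers, which moves the target faster than the population can follow. Switching therefore sustains itself until the error is small.

*Remark 3.* These games are nonlinear and depend on $n$, and Theorem 4 concerns only the BNN dynamics. We have not optimized the power $13$. The optimal power of the logarithm, and the optimal exponent for monotone games, remain open.

## Appendix

Derivatives of Lipschitz functions of time are understood almost everywhere.

### Proof of Proposition 1

The set $X_t$ of states reachable at time $t$ is connected and shrinks as $t$ increases. Hence its $\ell_1$-diameter exceeds $\epsilon$ when $t<\tau_n(\epsilon)$. Let $q\ge1$ bound the number of rest points. A connected set covered by $q$ closed balls of radius $\epsilon/(2q)$ has diameter at most $\epsilon$. So, for such $t$, some point of $X_t$ is farther than $\epsilon/(2q)$ from every rest point.

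If $\tau_n(\epsilon)/a_n\to\infty$ along a subsequence, apply this at times $a_nt_n<\tau_n(\epsilon)$ with $t_n\to\infty$. Limits of solutions are rest points, so the resulting solutions violate mobility after speed-up.

Conversely, each limit $\bar x_n$ is a constant solution, so $\|x_n(t)-\bar x_n\|_1\le\epsilon$ for $t>\tau_n(\epsilon)$. This handles all large $n$ uniformly, and each of the finitely many remaining solutions converges. ∎

### Proof of Theorem 1

Join two points of $S_n$ if their distance is at most $h_n$. This graph has no isolated vertex. Two-color a spanning forest, so that every point has a neighbor of the opposite color. One color class $B$ has $\bar x(B)\ge1/2$. Obtain $x(0)$ from $\bar x$ by moving the mass of each point of $B$ to such a neighbor. Then
$$\|x(0)-\bar x\|_1\ge1,\qquad d_{\rm BL}(x(0),\bar x)\le h_n.\tag{4}$$

Assumption 1 and (1) give $r(x)\le2L\,d_{\rm BL}(x,\bar x)$. The function $D(t)=h_n+\int_0^t\|\dot x\|_1$ bounds $d_{\rm BL}(x(t),\bar x)$ from above. Thus $\dot D\le2r\le4LD$, and
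$$\|x(t)-\bar x\|_1\ge1-(D(t)-h_n)>1-h_ne^{4Lt}.$$
Since $\bar x$ is a constant solution, the bound follows. ∎

### Proof of Corollary 1

Combine Theorem 1, Example 1 and Proposition 1 with $a_n=1$. To verify the sufficient condition for $h_n\to0$, cover $S$ by finitely many open balls of radius $\eta$. Each contains two disjoint nonempty open sets, and all these sets meet $S_n$ for large $n$. Then $h_n\le2\eta$. ∎

### Proof of Proposition 2

Let $\bar x$ be a restricted equilibrium and choose $x(0)$ as in (4). Put $p=F-\langle F,x\rangle$ and $\Gamma=\sum_j\pi_j(p_j^+)^2$. By Example 1, $\Gamma(0)\le9h_n^2$. We have $\pi_jp_j^+=\dot x_j+rx_j$ and $\langle p,x\rangle=0$, so (3) and monotonicity give
$$\tfrac12\dot\Gamma=\langle\dot p,\dot x+rx\rangle=\langle\dot F,\dot x\rangle-r\Gamma\le0.$$
Hence $r\le\sqrt\Gamma\le3h_n$, and $\|x(t)-\bar x\|_1\ge1-6h_nt$. ∎

### Proof of Theorem 2

Let $\bar x$ maximize $\Phi$ on $\Delta^{n-1}$. It is a restricted equilibrium, hence a constant solution. Write $G(x)=\Phi(\bar x)-\Phi(x)\ge0$.

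*a) Refilling a set.* By Cauchy–Schwarz and (3), the inflow to $B\subset S_n$ is at most
$$\frac1n\sum_{j\in B}\sum_ix_i\varphi_{ij}\le\big(|B|\,\dot\Phi/n\big)^{1/2}.$$
Applying Cauchy–Schwarz in time, the solution starting at $x^0$ satisfies
$$x(t)(B)-x^0(B)\le\big(t\,|B|\,G(x^0)/n\big)^{1/2}.\tag{5}$$

We may assume $\gamma:=\beta-1\ge0$. We will find $\epsilon=\epsilon(\beta,d)\in(0,1)$ and, for large $n$, a state $x^0$ and a set $B$ with
$$\bar x(B)-x^0(B)\ge\epsilon,\qquad |B|\,G(x^0)\le A\epsilon^{-1/d}n^{-\gamma}.\tag{6}$$
For $t<\epsilon^{2+1/d}n^\beta/(4A)$, the right side of (5) is then less than $\epsilon/2$. Thus $\|x(t)-\bar x\|_1\ge2(\bar x(B)-x(t)(B))>\epsilon$, which proves the theorem.

*b) Choosing a scale.* Let $\theta_0=1/d-\gamma$ and $\theta_j=(1+1/d)\theta_{j-1}-\gamma$. Explicitly,
$$\theta_j=d\gamma+(1+1/d)^j\big(1/d-(d+1)\gamma\big).$$
The last factor is positive because $\beta<\alpha$. So the $\theta_j$ are positive and increase to infinity. Let $J$ be the least index with $\theta_J\ge1$, and put $\epsilon=1/(4J+4)$.

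Order the strategies so that $\bar x_1\ge\bar x_2\ge\cdots$, which gives $\bar x_i\le1/i$. Split them into the groups
$$I_0=\{i:i\le n^{\theta_0}\},\qquad I_j=\{i:n^{\theta_{j-1}}<i\le n^{\theta_j}\}\quad(1\le j\le J).$$
Some group $I_j$ has $\bar x$-mass at least $4\epsilon$.

*c) Heavy atoms.* Suppose $j=0$. Use the coloring from the proof of Theorem 1, and let $B$ be the heavier color class within $I_0$. Obtain $x^0$ by moving its mass to neighbors of the opposite color. Then $\bar x(B)-x^0(B)\ge2\epsilon$. By (1) and the definition of a potential, $G(x^0)\le d_{\rm BL}(x^0,\bar x)\le An^{-1/d}$. Since $|B|\le n^{1/d-\gamma}$, we obtain (6).

*d) Light atoms.* Suppose $j\ge1$, and put $M=n^{\theta_{j-1}}$. Every atom in $I_j$ has weight at most $1/M$. For large $n$, the integer $m=\lfloor2\epsilon M\rfloor$ satisfies $1\le\epsilon M\le m\le n$. Partition $S_n$ into at most $m$ cells of diameter at most $Am^{-1/d}$.

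In each cell, list the members of $I_j$ by decreasing weight. Pair the first with the second, the third with the fourth, and so on. Give each pair the smaller of its two weights, denoted $w$. Within a cell, twice the sum of the $w$'s is at least the total weight of the list minus its first term. Therefore
$$\sum w\ge\tfrac12(4\epsilon-m/M)\ge\epsilon.$$

Starting at $\bar x$, process the pairs one at a time. For the pair $\{s,s'\}$, add $\xi=\pm w(\delta_s-\delta_{s'})$ to the current state $v$. Both signs give states, so choose one with $\langle F(v),\xi\rangle\ge0$. Then
$$\Phi(v+\xi)-\Phi(v)\ge-\|\xi\|_1\int_0^1\|F(v+t\xi)-F(v)\|_\infty\,dt\ge-w^2d_S(s,s').$$

Let $x^0$ be the final state and $B$ the set of atoms that lost mass. Then $\bar x(B)-x^0(B)=\sum w\ge\epsilon$. Since $\sum w^2\le1/M$,
$$|B|\,G(x^0)\le n^{\theta_j}Am^{-1/d}M^{-1}\le A\epsilon^{-1/d}n^{\theta_j-(1+1/d)\theta_{j-1}}=A\epsilon^{-1/d}n^{-\gamma}.$$
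This is (6). ∎

### Proof of Theorem 3

*a) Decay of the potential gap.* We adapt the usual argument for convex gradient flows. Let $\Phi$ be concave, let $\bar x$ be uniform on any $m$ points of $S_n$, and put $G=\Phi(\bar x)-\Phi(x(t))$. By (3), $G$ is nonincreasing. For both protocols,
$$G\le\langle F(x),\bar x-x\rangle\le\sum_{i,j}x_i\bar x_j\varphi_{ij}\le\Big(\sum_{i,j}x_i\bar x_j\varphi_{ij}^2\Big)^{1/2}\le\Big(-\frac nm\dot G\Big)^{1/2}.$$
So $(1/G)'\ge m/n$ as long as $G>0$, and
$$\Phi(\bar x)-\Phi(x(t))\le\frac n{mt}.\tag{7}$$

*b) A penalty.* Let $E\subset S_n$ have $m$ points, let $\bar x$ be uniform on $E$, and let $H>0$. Suppose closed sets $Q_c\ni c$, for $c\in E$, satisfy
$$\operatorname{dist}(Q_c,Q_{c'})\ge2H\ \ (c\ne c'),\qquad \operatorname{dist}(Q_c,S_n\setminus E)\ge H/m.\tag{8}$$
Put $\psi_c(s)=(1-\operatorname{dist}(s,Q_c)/H)^+$. At each $s$, at most one $\psi_c$ is nonzero. With $w_c=\langle\psi_c,\mu\rangle$, define the convex quadratic function
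$$\Psi(\mu)=H\Big(1-\sum_cw_c\Big)+\frac H2\sum_c\Big(w_c-\frac1m\Big)^2.$$
Then $0\le\Psi\le2H$, and $\Psi(\mu)=0$ if every $Q_c$ has mass $1/m$. Moreover, $\Psi$ is a potential of the game
$$H\Big(1-\sum_c\psi_c(s)\Big)+H\sum_c\Big(w_c-\frac1m\Big)\psi_c(s).$$
The first term is $1$-Lipschitz in $s$. The second is $2$-Lipschitz in $s$ and, by (1), $1$-Lipschitz in $\mu$. So this game is $3$-Lipschitz.

For $x\in\Delta^{n-1}$, let $a=x(S_n\setminus E)$ and $b=\sum_c|w_c-1/m|$. Since $\sum_c|w_c-x_c|\le a$, we have $\|x-\bar x\|_1\le2a+b$. By (8) and Cauchy–Schwarz, $\Psi(x)\ge(H/m)(a+b^2/2)$. As $a\le1$, it follows that
$$\|x-\bar x\|_1^2\le8m\Psi(x)/H.\tag{9}$$

*c) Part 1.* Take $m=\lceil n^{1/(d+1)}\rceil$ and $H=m^{-1/d}/(2A)$. Let $E$ consist of $m$ points at mutual distances at least $2H$, and let $Q_c=\{c\}$. Since $H/m\le n^{-1/d}/(2A)$, condition (8) holds. For $\Phi=-\Psi/3$, the bounds (7) and (9) give
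$$\|x(t)-\bar x\|_1^2\le\frac{24n}{Ht}\le\frac{Cn^\alpha}t.$$

*d) Part 2.* We nest this construction. Stage $0$ consists of the single cube $[0,1]^d$, so $m_0=1$. Suppose stage $\ell-1$ consists of $m_{\ell-1}$ disjoint closed cubes with nonempty interiors.

There is $c_\ell\in(0,1/2]$, depending only on these cubes, with the following property. For every sufficiently fine regular grid, we can select $\lceil n^{1/(d+1)}\rceil$ grid points in the interior of each cube so that all selected points are at least $3H_\ell$ apart, where $H_\ell=c_\ell n^{-1/(d(d+1))}$. Let $m_\ell$ be the number of selected points. Fix $n=n_\ell$, larger than at the previous stages, such that
$$2^\ell/c_\ell\le\log n_\ell,\qquad H_\ell\le4^{-(\ell-1)}H_{\ell-1}/m_{\ell-1},$$
where the second condition is omitted for $\ell=1$.

Stage $\ell$ consists of small closed cubes centered at the selected points and contained in their parent cubes. Since $H_\ell/m_\ell\le n_\ell^{-1/d}/2$, they satisfy (8) if small enough. Let $\Psi_\ell$ and $\bar x_\ell$ be the associated penalty and uniform state.

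The concave quadratic function $\Phi=-\frac13\sum_{\ell\ge1}2^{-\ell}\Psi_\ell$ is a potential of a $1$-Lipschitz game. For $j\le\ell$, the state $\bar x_\ell$ gives mass $1/m_j$ to every cube of stage $j$, so $\Psi_j(\bar x_\ell)=0$. Hence $-\Phi(\bar x_\ell)\le H_{\ell+1}$. On the grid of size $n_\ell$, inequality (7) now gives
$$\tfrac13 2^{-\ell}\Psi_\ell(x(t))\le-\Phi(x(t))\le\frac{n_\ell}{m_\ell t}+H_{\ell+1}.$$
By (9), every solution satisfies
$$\|x(t)-\bar x_\ell\|_1^2\le24\Big(\frac{n_\ell^\alpha\log n_\ell}t+2^{-\ell}\Big),$$
which proves the claim. ∎

### Proof of Theorem 4

All implied constants are absolute, and $k$ is sufficiently large. Note that $\log n=\Theta(K)$.

*a) Lipschitz constant.* On $S_n$, the indicator of any union of blocks is $K^2$-Lipschitz, and any function bounded by $1$ is $4n$-Lipschitz. By (1), block masses and $Z$ are $K^2$-Lipschitz in $d_{\rm BL}$. Also, any two states satisfy
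$$\|y-y'\|_1\le2\|x-x'\|_1\le8n\,d_{\rm BL}(x,x').$$
Thus $u_{k+1}$ is $4K$-Lipschitz, $y_i/n$ is $8$-Lipschitz, and $\chi(u_j)$ is $24K^4$-Lipschitz in the state.

Consequently, $f$ is bounded by $O(1)$, is $O(K^2)$-Lipschitz in the strategy, and is $O(K^4)$-Lipschitz in the state. By (1) again, $\langle f,x\rangle$ and $p$ are $O(K^4)$-Lipschitz. McShane's theorem, applied on $[0,1]\times\mathcal P([0,1])$, gives the extension.

Dividing the payoffs by $C_0K^4$ only rescales time. It therefore suffices to use $p$ itself and prove a time bound of $O(K^9)$. Since $\langle p,x\rangle=0$, the dynamics are
$$\dot x_i=\frac{p_i^+}n-rx_i,\qquad r=\frac1n\sum_ip_i^+.$$
In particular,
$$\dot u_j=\frac ZKg_j^+-ru_j\qquad(0\le j\le k).\tag{10}$$

*b) Switching erases the error.* Within a main block, $\dot y_i=(p_i^+-\operatorname{avg}p^+)/n-ry_i$, where the average is over that block. There $p_i^+$ is a nonincreasing function of $y_i$. Chebyshev's sum inequality gives $\sum_i\operatorname{sign}(y_i)(p_i^+-\operatorname{avg}p^+)\le0$. Hence $\dot\sigma\le-r\sigma$, that is,
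$$\dot u_{k+1}\le-ru_{k+1}.\tag{11}$$

Define $\Lambda=\max_{0\le j\le k+1}2^ju_j$. Then $\sigma\le\Lambda\le2^k$ and $1-Z\le2\Lambda$. If $j\le k$ attains the maximum, then $g_j\le0$. So (10) and (11) yield
$$\dot\Lambda\le-r\Lambda.\tag{12}$$

*c) Lower bounds on switching.* Write $\operatorname{osc}e=\max e-\min e$. We show that
$$r\ge\frac1{4K^2}\qquad\text{if }Z\le\tfrac12,\tag{13}$$
$$r\ge\max\Big\{\frac{\operatorname{osc}e}{32K^2},\ \frac{\Lambda^2}{16Kn^2}\Big\}\qquad\text{if }Z\ge\tfrac14.\tag{14}$$

The unweighted average of $p$ is $Zg_j$ on register $j$ and $\bar p_a:=Ze_a-\langle f,x\rangle$ on main block $a$. Let $P$ be the largest of these $K$ averages, so that $Kr\ge P$. Since $\sum_ix_iy_i=\|y\|_2^2$,
$$\langle f,x\rangle=\sum_{j\le k}u_jg_j+\sum_az_ae_a-\|y\|_2^2/n.$$
It follows that
$$P\ge\max_a\bar p_a\ge-\sum_{j\le k}u_jg_j\ge\frac{(1-Z)^2}{k+1}-\frac{1-Z}{2K}.$$
For $Z\le1/2$, the right side is at least $1/(4K)$. This proves (13).

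Next, the identity $\langle p,x\rangle=0$ can be written as
$$P=\sum_{j\le k}u_j(P-Zg_j)+\sum_az_a(P-\bar p_a)+Z\|y\|_2^2/n.$$
Every term on the right is nonnegative. Thus $P\ge0$ and
$$Kr\ge Z\Big(\sum_{j\le k}u_j(-g_j)^++\sum_az_a(\max e-e_a)+\|y\|_2^2/n\Big).\tag{15}$$

Suppose $Z\ge1/4$. A main block minimizing $e_a$ has mass at least $\max z-\omega\ge1/(8K)$. Its term in (15) gives the first bound in (14).

For the second bound, if $\sigma\ge\Lambda/2$, use $\|y\|_2^2/n\ge\Lambda^2/(4n^2)$. Otherwise, the sequence $2^ju_j$ falls from $\Lambda$ to below $\Lambda/2$ in at most $k+1$ steps. Some $j\le k$ then has $2^j(u_j-2u_{j+1})\ge\Lambda/K$. For this $j$ we have $u_j\ge-g_j\ge\Lambda/n$, and its term in (15) suffices.

*d) Switching sustains itself.* Let $\rho=\omega^2/24$. We claim that $\int r\ge\rho$ over every time interval of length $K^4$ on which $\Lambda\ge\omega$.

Suppose this fails on an interval, which we take to be $[0,K^4]$. The mass of every set then varies by less than $\rho$. If $Z<1/4$ at some time, then $Z\le1/2$ throughout, and (13) contradicts $\int r<\rho$. Hence $Z\ge1/4$ throughout, and (14) gives $r\ge n^{-3}$.

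Let $J$ be the largest $j\le k$ for which $u_j\ge\omega/2$ at some time in the interval. Put $J=0$ if there is no such $j$. Since $u_{k+1}\le2^{-k}<\omega/2$, we have $2u_{j+1}\le\omega\le1/(2K)$ for $J\le j\le k$. For these $j$, therefore, $g_j=2u_{j+1}-u_j$ throughout the interval. With the convention $g_{k+1}=0$, (10) and (11) imply
$$\frac d{dt}g_j^+\le\frac ZK\big(2g_{j+1}^+-g_j^+\big)\qquad(J\le j\le k).$$
Thus $W=\sum_{j=J}^k4^jg_j^+$ satisfies $\dot W\le-W/(8K)$. It follows that
$$W\le4^{k+1}e^{-K^2/8}\le n^{-4}\qquad\text{on }[K^3,K^4].$$

If no register reached $\omega/2$, telescoping would give $\Lambda\le u_0+W<\omega$ on $[K^3,K^4]$, a contradiction. So register $J$ does reach $\omega/2$, and $u_J\ge\omega/2-\rho\ge\omega/4$ throughout. Using $r\ge n^{-3}$ in (10), we obtain
$$\dot u_J\le n^{-4}-r\omega/4\le-r\omega/8\qquad\text{on }[K^3,K^4].\tag{16}$$

On $[K^3,K^4]$, the mass $u_J$ decreases by less than $\rho$, the length of an affine piece of $\chi$. So this interval splits into at most two subintervals, on each of which $u_J$ stays in one piece. On such a subinterval, (16) shows that $\chi(u_J)$ moves in one direction at speed at least $3r$. Block masses move at speed at most $r$. Therefore
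$$\zeta:=e_J-e_{k+1}=\chi(u_J)-z_J+z_{k+1}$$
is monotone there. By (14) and $r\ge n^{-3}$,
$$|\dot\zeta|\ge r\ge\frac{|\zeta|+n^{-3}}{64K^2}.$$
Since $|\zeta|\le2$, each subinterval has length at most $128K^2\log(1+2n^3)=O(K^3)$. Two such intervals cannot cover $[K^3,K^4]$. This proves the claim.

*e) Convergence.* By the claim and (12), $\Lambda\le\omega$ at all times after some
$$T_1=O\big(K^4\rho^{-1}\log(2^k/\omega)\big)=O(K^9).$$
From then on, $Z\ge1/2$. The second bound in (14), together with (12), also shows that $\Lambda\to0$.

It remains to equalize the main blocks. Put
$$D=\max z-\min z,\qquad\theta=\min\{\omega,24\Lambda/\omega\}+\Lambda.$$
After $T_1$, the function $\theta$ is nonincreasing, is at most $2\omega$, and tends to zero.

Suppose $D>2\theta$. If $i$ lies in a heaviest main block and $i'$ in a lightest one, then $f_i-f_{i'}\le\theta-D<0$. The heaviest block thus receives no more inflow than the lightest, so $\dot D\le-rD$. Also $\operatorname{osc}e\ge D-\theta\ge D/2$. By (14), $\dot D\le-D^2/(64K^2)$. Consequently,
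$$D(t)\le\max\Big\{2\theta(t_1),\ \frac{64K^2}{t-t_1}\Big\}\qquad(t>t_1\ge T_1).$$
Hence $D\to0$, and $D\le4\omega$ after time $T_1+16K^4$. Finally,
$$\|x-\bar x_n\|_1\le2(1-Z)+\sigma+(k+2)D\le5\Lambda+KD.$$
The right side tends to zero and is at most $5/K$ after time $O(K^9)$. Rescaling time gives the bound $CK^{13}$, and Proposition 1 gives the statement about mobility. ∎
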